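# Explicit Finite-Sample Bounds for the Size of the Welch–Satterthwaite Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the type I error of Welch's $t$-test, with estimated Satterthwaite degrees of freedom, for any number of independent normal samples with arbitrary variances. Let $m$ be the smallest number of degrees of freedom, $\alpha$ the nominal level and $z$ the two-sided normal critical value. We prove that the rejection probability never exceeds
$$\alpha\exp\Big\{\frac{27}{512}\,\frac{(1+z^2)^3}{(m-3/4)^2}\Big\}.$$
The constant is within a factor $3/2$ of the best possible. As $m\to\infty$, the relative error tends to zero uniformly over all variances and all levels above $\alpha_m$ if and only if $\log(1/\alpha_m)=o(m^{2/3})$. We also determine how the test fails at smaller levels. For fixed $m$ and $\alpha\to0$, its worst-case size over the variances and the other sample sizes has order $(\log 1/\alpha)^{-3m/4}$. The main tool, obtained from a Stein kernel, is the convexity of the squared Student quantile in the reciprocal of the degrees of freedom.

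## 1. Introduction

Suppose that the variance of a normal estimator is estimated by a sum of independent mean squares. Following Welch (1938, 1947) and Satterthwaite (1941, 1946), one usually refers the studentized estimator to a Student law with an effective number of degrees of freedom. This involves two approximations. First, the sum of mean squares is replaced by a Gamma variable with the same mean and variance. Second, the shape of that variable, which depends on the unknown variances, is estimated from the same mean squares.

Bailly, Rapin, Swan and von Sachs (2026) give explicit bounds for the first step by Stein's method. For pooled variances with comparable sample sizes $n$, their Kolmogorov bound has order $n^{-1/4}$. Their degrees of freedom are computed from the true variances. Here we study the test that results from both steps, whose critical value is random and depends on the denominator of the statistic.

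Let $m$ and $M$ be the smallest and the total number of degrees of freedom. The tails of Welch's statistic lie between those of $t_M$ and $t_m$ (Hsu, 1938; Mickey and Brown, 1966). This bounds the error in size by a quantity of order $1/m$. The series of Welch (1947) and Aspin (1948) indicate an error of order $m^{-2}$ when the level and the number of samples are fixed; see also Pfanzagl (1974). For finite samples, the evidence for this accuracy is numerical (Scheffé, 1970; Wang, 1971; Nagananda and Kim, 2025; Wang and Liu, 2026), and it shows that the test can overreject.

Finite-sample validity is known for other procedures: those of Hsu (1938) and Banerjee (1961), and the Behrens–Fisher interval (Taraldsen, 2026). For Welch's test itself, we know of no earlier explicit bound of order $m^{-2}$, and of no determination of the range of levels in which it is accurate.

We use the following model throughout. A *design* consists of $K\ge2$ and integers $m_1,\dots,m_K\ge1$, and we put $m=\min_i m_i$ and $M=\sum_i m_i$. Let $\Delta$ be the simplex of probability vectors in $\mathbb R^K$, and let $w\in\Delta$ have positive entries. The variables
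$$Z\sim N(0,1),\qquad V_i\sim w_i\,\chi^2_{m_i}/m_i\quad(1\le i\le K)$$
are independent. For a linear combination $\sum_i b_i\mu_i$ of normal means, $m_i=n_i-1$ and $w_i$ is proportional to $b_i^2\sigma_i^2/n_i$.

Write $|v|=\sum_i v_i$. For $p\in\Delta$, set
$$r(p)=\sum_i\frac{p_i^2}{m_i},\qquad \delta(p)=\sum_i p_i\Big(\frac{p_i}{m_i}-r(p)\Big)^2,\qquad \delta^*=\max_{\Delta}\delta .$$
The true and estimated degrees of freedom are $1/r(w)$ and $1/r(V/|V|)$. The quantity $\delta(w)$ measures the discrepancy between the half-scales $w_i/m_i$ and the matched half-scale $r(w)$.

For $\alpha\in(0,1)$, let $q(\rho)$ be the square of the two-sided level-$\alpha$ critical value of Student's law with $1/\rho$ degrees of freedom, and let $q(0)=z^2$. The null rejection probability of Welch's test is
$$R(\alpha,w)=\mathbb P[Z^2>N(V)],\qquad N(v)=|v|\,q\big(r(v/|v|)\big).$$
By symmetry, the one-sided test of level $\alpha/2$ rejects with probability $R(\alpha,w)/2$.

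We obtain three kinds of results. The first is the inequality
$$R(\alpha,w)\le\alpha\exp\Big\{\frac{27}{512}\,\frac{(1+z^2)^3}{(m-3/4)^2}\Big\},\tag{1.1}$$
valid for all designs, variances and levels. In particular, the nominal $5\%$ test has size at most $0.05\exp\{6/(m-3/4)^2\}$.

The second is the expansion
$$\log\frac{R(\alpha,w)}{\alpha}=\frac{\delta(w)z^6}{3}+O\Big(\frac{(1+z^2)^2}{m^2}+\frac{(1+z^2)^4}{m^3}\Big),$$
which holds with an absolute constant when $(1+z^2)/m$ is small enough. It shows that (1.1) is nearly optimal and identifies the range $\log(1/\alpha)=o(m^{2/3})$. Such ranges govern how many simultaneous tests a calibration can support (Fan, Hall and Yao, 2007). Here the limitation is present even for exactly normal data.

The third concerns smaller levels. We find the large-deviation exponent of the worst-case size, and its order as $\alpha\to0$ when either $m$ or the whole design is fixed.

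Section 2 collects the properties of Student quantiles that we need. Section 3 proves (1.1) and the expansion, and Section 4 treats very small levels. Section 5 gives examples, and Section 6 lists open questions. The proofs for Section 2 are in Appendix A.

## 2. A Stein kernel for Student quantiles

Let $G(s)=\mathbb P[Z^2>s]$ and $H(s,\rho)=\mathbb P[T^2>s]$, where $T$ is Student with $1/\rho$ degrees of freedom. The formula of Craig (1991) and its consequence for $H$ read
$$G(s)=\int e^{-\lambda s/2}\,\varpi(d\lambda),\qquad H(s,\rho)=\int(1+\lambda s\rho)^{-1/(2\rho)}\,\varpi(d\lambda).\tag{2.1}$$
Here $\varpi$ is the probability measure on $(1,\infty)$ with density $1/(\pi\lambda\sqrt{\lambda-1})$.

For $s,\rho>0$, put
$$\theta=\frac1{2\rho},\qquad y=\log(1+\rho s),\qquad x=1-e^{-y},\qquad g=\frac yx,\qquad \xi=\frac y\rho .$$
The variable $Y=\log(1+\rho T^2)$ has density $\phi_\theta(y)\propto e^{-\theta y}x^{-1/2}$ on $(0,\infty)$. Let $\mu$ be its mean, and let
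$$\tau(y)=\frac1{\phi_\theta(y)}\int_y^\infty(u-\mu)\phi_\theta(u)\,du$$
be its Stein kernel. Since $\partial_\theta\mathbb P[Y>y]=-\tau(y)\phi_\theta(y)$, we have
$$\rho\,\frac{dy}{d\rho}=\theta\tau(y)\qquad\text{along the curve }s=q(\rho).\tag{2.2}$$

**Lemma 2.1.** *We have $\theta\tau(y)=y+xF$, where $F=\sum_{n\ge0}f_n(\theta)x^n$. The coefficients are positive and nonincreasing in both $n$ and $\theta$, and*
$$f_0=2\theta\mu-1\ge\frac{\rho}{2(1+\rho)},\qquad f_n\le\frac{\rho}{(n+1)(n+2)}.$$

Define the positive functions
$$\gamma(s,\rho)=\frac{g-1+F}{\rho},\qquad D(s,\rho)=-s\,\partial_s\log H(s,\rho).$$
We have $q=(e^y-1)/\rho$, and every point $(s,\rho)$ lies on the quantile curve of some level. Thus (2.2) gives
$$\frac{q'(\rho)}{q(\rho)}=\gamma(q(\rho),\rho),\qquad \partial_\rho\log H=D\gamma.\tag{2.3}$$

**Proposition 2.2.** *For every $\alpha\in(0,1)$, the function $q$ is increasing and convex on $[0,\infty)$.*

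**Lemma 2.3.**

1. *For all $\rho>0$, $\ z^2\le\rho^{-1}\log(1+\rho q(\rho))\le z^2e^{\rho/2}$.*
2. *For all $s,\rho>0$, $\ D\le(1+s)/2$ and $D\gamma^2\le(1+\xi)^3/8$.*
3. *Let $\zeta=1+z^2\le m$ and $0<\rho\le1/m$. Then, with absolute constants,*
$$q(\rho)=z^2\big(1+O(\zeta/m)\big),\qquad q'(\rho)=\tfrac12z^2\zeta\,\big(1+O(\zeta/m)\big).$$

**Remark 2.4.** The limiting case $\alpha\to1$ of Proposition 2.2 is the convexity of $\Gamma(\theta+1)^2/\Gamma(\theta+\frac12)^2$. This follows from a series used by Watson (1959), on which our proof also draws. Askitis (2021) proved the related fact that Beta quantiles are log-concave in the first parameter. Bounds of the type in Lemma 2.3(1) go back to Wallace (1959).

## 3. Finite-sample bounds for Welch's test

By Proposition 2.2, $q\circ r$ is convex on $\Delta$. Its homogeneous extension $N$ is therefore convex. Together with Euler's identity, this gives
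$$N(v)\ge\nabla N(v')\cdot v\qquad\text{for all }v,v'\in(0,\infty)^K.\tag{3.1}$$
So the rejection threshold can be bounded below by a linear form in $V$. A suitable choice of $v'$ reduces Welch's test to a Student test with the true degrees of freedom and a smaller critical value.

**Proposition 3.1.** *For every design, $w$ and $\alpha$,*
$$R(\alpha,w)\le H(\tilde q,r(w)),\qquad \tilde q=\min_{p\in\Delta}\frac{q(r(p))}{\big(\sum_i\sqrt{w_ip_i}\big)^2}.$$

*Proof.* The minimum is attained at some $p$, and all entries of $p$ are positive. Indeed, moving mass $\varepsilon$ to a vanishing coordinate changes the numerator by $O(\varepsilon)$ and increases the denominator by an amount of order $\sqrt\varepsilon$.

By homogeneity, $N(v)\ge\tilde q\,(\sum_i\sqrt{w_iv_i})^2$ for all $v$, with equality at $p$. The two sides thus have the same gradient $a$ at $p$, and
$$a_i=\tilde q\,\sqrt{w_i/p_i}\,\sum_j\sqrt{w_jp_j}>0,\qquad \sum_i\frac{w_i}{a_i}=\frac1{\tilde q}.$$
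Put $\beta_i=w_i/m_i$, so that $\sum_iw_i\beta_i=r(w)$. For $\lambda>0$, inequality (3.1) gives
$$-2\log\mathbb E e^{-\lambda N(V)/2}\ge\sum_im_i\log(1+\lambda a_i\beta_i)=\int_0^\lambda\sum_i\frac{w_i}{1/a_i+u\beta_i}\,du.\tag{3.2}$$
By Jensen's inequality, the integrand is at least $(1/\tilde q+ur(w))^{-1}$. Hence
$$\mathbb Ee^{-\lambda N(V)/2}\le(1+\lambda\tilde q\,r(w))^{-1/(2r(w))}.$$
Since $R=\mathbb E\,G(N(V))$, integration against $\varpi$ finishes the proof. ∎

The denominator of $\tilde q$ is the squared cosine of the angle between the unit vectors $(\sqrt{p_i})$ and $(\sqrt{w_i})$. We next control $r$ in terms of this angle.

**Lemma 3.2.** *For $p,w\in\Delta$ and $d=\arccos\sum_i\sqrt{w_ip_i}$, we have $|r(w)-r(p)|\le4d\sqrt{\delta^*}$. Moreover,*
$$\frac1{16m^2}\le\delta^*\le\frac{27}{256m^2}.$$

*Proof.* Let $\omega(t)$, $0\le t\le d$, be the unit-speed great-circle arc joining the two unit vectors, and write $\omega^2=(\omega_i^2)\in\Delta$. Since $\sum_i\omega_i\dot\omega_i=0$, the Cauchy–Schwarz inequality gives
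$$\Big|\frac{d}{dt}r(\omega^2)\Big|=4\Big|\sum_i\dot\omega_i\,\omega_i\Big(\frac{\omega_i^2}{m_i}-r(\omega^2)\Big)\Big|\le4\sqrt{\delta(\omega^2)}.$$
This proves the first assertion.

Put $u=\sqrt{m\,r(p)}\le1$. Then $p_i/m_i\le u/m$ for every $i$, so
$$\delta(p)\le r(p)\max_i\frac{p_i}{m_i}-r(p)^2\le\frac{u^3-u^4}{m^2}\le\frac{27}{256m^2}.$$
For the lower bound, suppose that $m_1=m$ and take $p=(u,1-u,0,\dots,0)$ with $u\ge1/2$. Then
$$\delta(p)=u(1-u)\Big(\frac um-\frac{1-u}{m_2}\Big)^2\ge\frac{u(1-u)(2u-1)^2}{m^2}.\tag{3.3}$$
The maximum of the right-hand side is $1/(16m^2)$. ∎

**Theorem 3.3.** *For every design, every $w$ and every $\alpha\in(0,1)$,*
$$R(\alpha,w)\le\alpha\exp\Big\{\frac{\delta^*}{2}\big(1+z^2e^{1/(2m)}\big)^3\Big\}\le\alpha\exp\Big\{\frac{27}{512}\,\frac{(1+z^2)^3}{(m-3/4)^2}\Big\}.$$

*Proof.* Let $p$ be the minimizer in Proposition 3.1, and let $d<\pi/2$ be as in Lemma 3.2. For $0\le t\le1$, set
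$$\rho_t=(1-t)r(p)+t\,r(w),\qquad s_t=q(r(p))(\cos d)^{-2t},\qquad L(t)=-\log H(s_t,\rho_t).$$
Then $e^{-L(0)}=\alpha$ and $R(\alpha,w)\le e^{-L(1)}$.

We use (2.3), the inequality $-2\log\cos d\ge d^2$, and Lemmas 3.2 and 2.3(2). With $D,\gamma,\xi$ evaluated at $(s_t,\rho_t)$, they give
$$
\begin{aligned}
L'(t)&=D\,\big\{-2\log\cos d-\gamma\,(r(w)-r(p))\big\}\\
&\ge D\,\big\{d^2-4\gamma d\sqrt{\delta^*}\big\}\ \ge\ -4\delta^*D\gamma^2\ \ge\ -\tfrac12\delta^*(1+\xi)^3 .
\end{aligned}
$$
If $L(1)\ge L(0)$, then $R\le\alpha$. Otherwise, let $t_0$ be the last time at which $L$ equals $L(0)$. On $[t_0,1]$ we have $s_t\le q(\rho_t)$ and $\rho_t\le1/m$, so $\xi\le z^2e^{1/(2m)}$ by Lemma 2.3(1). Integrating over $[t_0,1]$ proves the first inequality.

The second follows from Lemma 3.2 and $e^{3/(2m)}\le(1-3/(4m))^{-2}$. ∎

We now identify the leading term of the relative error.

**Theorem 3.4.** *There are absolute constants $c,C>0$ with the following property. For every design, every $w$ and every level such that $\zeta=1+z^2\le cm$,*
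$$\Big|\log\frac{R(\alpha,w)}\alpha-\frac{\delta(w)z^6}{3}\Big|\le C\mathcal E,\qquad \mathcal E=\frac{\zeta^2}{m^2}+\frac{\zeta^4}{m^3}.$$

*Proof.* All implied constants are absolute, and $c$ is taken small enough. Write
$$\eta=\zeta/m,\quad \beta_i=w_i/m_i,\quad r=r(w),\quad \delta=\delta(w),\quad q=q(r),\quad \gamma=q'(r)/q .$$
Let $\langle\cdot\rangle$ and $\operatorname{var}$ denote the mean and variance over the index $i$ with weights $w_i$. Then $\langle\beta\rangle=r$ and $\operatorname{var}\beta=\delta\le m^{-2}$. By Lemma 2.3(3), both $2\gamma$ and $1+q$ equal $\zeta(1+O(\eta))$. Since $\delta(\zeta^3-z^6)=O(\mathcal E)$, we may replace $z^6$ by $\zeta^3$ in the claim.

*Step 1: the upper bound.* The gradient of $N$ at $w$ has entries $qA_i$, where $A_i=1+2\gamma(\beta_i-r)=1+O(\eta)$. As in (3.2),
$$-2\log\mathbb Ee^{-\lambda N(V)/2}\ge\int_0^{\lambda q}\langle1/B(u)\rangle\,du,\qquad B_i(u)=\frac1{A_i}+u\beta_i .$$
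Since $\langle A\rangle=1$, we have $\langle B(u)\rangle=1+\varepsilon+ur$, where
$$\varepsilon=\langle(A-1)^2/A\rangle=\delta\zeta^2(1+O(\eta)).$$

This time we keep the gap in Jensen's inequality,
$$\langle1/B\rangle-\frac1{\langle B\rangle}=\Big\langle\frac{(B-\langle B\rangle)^2}{B\langle B\rangle^2}\Big\rangle\ge0 .$$
For $0\le u\le q$, we have $B_i=1+O(\eta)$ and
$$B_i-B_j=(\beta_i-\beta_j)\Big(u-\frac{2\gamma}{A_iA_j}\Big)=(\beta_i-\beta_j)\big(u-\zeta+O(\zeta\eta)\big).$$
For such $u$ the gap is $(1+O(\eta))\operatorname{var}B=\delta\{(u-\zeta)^2+O(\zeta^2\eta)\}$. Its integral over $[0,q]$ is $\delta\zeta^3/3+O(\mathcal E)$.

Because $\varpi$ is carried by $\lambda\ge1$, formula (2.1) now yields
$$R\le H\Big(\frac q{1+\varepsilon},r\Big)\exp\Big\{-\frac{\delta\zeta^3}6+O(\mathcal E)\Big\}.$$
The bound $D\le(1+s)/2$ shows that the first factor is at most
$$\alpha\exp\{\varepsilon(1+q)/2\}=\alpha\exp\{\delta\zeta^3/2+O(\mathcal E)\}.$$
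This proves the upper bound.

*Step 2: the mean of $N$.* Let $p\in\Delta$ have positive entries, put $\rho=r(p)$, and let $U_i\sim p_i\chi^2_{m_i}/m_i$ be independent. We claim that
$$\mathbb EN(U)\le q(\rho)+Cq\,\mathcal E/\zeta.\tag{3.4}$$
Expanding the quadratic function $r$ at $p$ gives $|U|\,(r(U/|U|)-\rho)=X_1+X_2$, where
$$X_1=2\sum_i\Big(\frac{p_i}{m_i}-\rho\Big)U_i,\qquad X_2=\sum_i\frac{(U_i-p_i|U|)^2}{m_i|U|}.$$
Here $\mathbb EX_1=0$ and $\mathbb EX_1^2\le8/m^3$.

On the event $\{|U|<1/2\}$, which has probability at most $8\rho$, we have $mX_2\le2|U|\le1$. On its complement, $mX_2\le2\sum_i(U_i-p_i|U|)^2$, and this bound has expectation at most $16\rho$. Thus $\mathbb EX_2\le24/m^2$.

By the mean value theorem and Lemma 2.3(3),
$$N(U)-|U|\,q(\rho)=\tfrac12z^2\zeta\,(1+O(\eta))(X_1+X_2).$$
The expectation is at most $Cq\zeta(m^{-2}+\eta m^{-3/2})$. Since $\zeta^3m^{-5/2}\le\mathcal E$, this proves (3.4).

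*Step 3: exponential tilting.* Fix $\lambda\ge1$ and put
$$\Lambda=\lambda q,\qquad x_i=\frac1{1+\Lambda\beta_i},\qquad \kappa=\langle x\rangle\le1,\qquad p_i=\frac{w_ix_i}\kappa,\qquad\rho=r(p).$$
Tilting the law of $V$ by $e^{-\Lambda|V|/2}$ gives the law of $\kappa U$, with $U$ as in Step 2. Jensen's inequality under the tilted law and (3.4) give
$$-2\log\mathbb Ee^{-\lambda N(V)/2}\le\sum_im_i\log(1+\Lambda\beta_i)-\lambda\kappa\,(q-q(\rho))+C\Lambda\mathcal E/\zeta .$$
The function $\beta\mapsto\beta^{-1}\log(1+\Lambda\beta)=\int_0^\Lambda(1+u\beta)^{-1}du$ has second derivative at most $2\Lambda^3/3$. The sum is therefore at most $r^{-1}\log(1+\Lambda r)+\delta\Lambda^3/3$.

Next, $\Lambda r=\langle1/x\rangle-1$ and $\Lambda\rho=\langle x-x^2\rangle/\kappa^2$. It follows that
$$\kappa\Lambda(r-\rho)=\frac12\sum_{i,j}w_iw_j\frac{(x_i-x_j)^2}{x_ix_j}+\frac{\operatorname{var}x}{\kappa}\ge2\operatorname{var}x\ge\frac{2\delta\Lambda^2}{(1+\Lambda/m)^4}.$$
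In particular $\rho\le r$, and Lemma 2.3(3) gives $q-q(\rho)\ge\frac12q\zeta(1-C\eta)(r-\rho)$. Altogether,
$$\mathbb Ee^{-\lambda N(V)/2}\ge(1+\Lambda r)^{-1/(2r)}e^{-P(\Lambda)/2},$$
where
$$P(\Lambda)=\frac{\delta\Lambda^3}3-\delta\zeta\Lambda^2\Big(1-C\eta-\frac{4\Lambda}m\Big)+\frac{C\Lambda\mathcal E}\zeta .$$

*Step 4: the lower bound.* Let $\mathbb E^*$ denote expectation under $\alpha^{-1}(1+\lambda qr)^{-1/(2r)}\varpi(d\lambda)$, which is a probability measure by (2.1). Step 3 and Jensen's inequality give $\log(R/\alpha)\ge-\frac12\mathbb E^*P(\Lambda)$.

Under this measure, $\Lambda-q$ has density proportional to
$$\frac1{q+u}\;u^{-1/2}\Big(1+\frac{ru}{1+rq}\Big)^{-\theta},\qquad u>0,\quad\theta=\frac1{2r}\ge\frac1{2c}.$$
Dropping the decreasing factor $1/(q+u)$ makes the law stochastically larger. The moments of the Beta-prime law then give
$$\mathbb E^*(\Lambda-q)^3\le\frac{15\,\theta^3(1+rq)^3}{(\theta-\frac32)(\theta-\frac52)(\theta-\frac72)}\le C .$$
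Consequently $\mathbb E^*\Lambda^j=\zeta^j(1+O(\eta+1/\zeta))$ for $j=1,2,3$. Thus $\mathbb E^*P(\Lambda)=-\frac23\delta\zeta^3+O(\mathcal E)$, which proves the lower bound. ∎

The map $\alpha\mapsto R(\alpha,w)$ is the null distribution function of Welch's $p$-value. The first part of the next corollary therefore bounds the Kolmogorov distance between that $p$-value and a uniform variable.

**Corollary 3.5.**

1. *There are absolute constants $c,C,m_0>0$ such that $\sup_{w,\alpha}|R(\alpha,w)-\alpha|$ is at most $C/m^2$ for every design, and at least $c/m^2$ for every design with $m\ge m_0$.*
2. *Consider any sequence of designs with $m\to\infty$, in which $K$ may vary, and levels $\alpha_m\in(0,1)$. Then*
$$\sup_{\alpha_m\le\alpha<1}\ \sup_w\Big|\frac{R(\alpha,w)}\alpha-1\Big|\to0\quad\Longleftrightarrow\quad\log\frac1{\alpha_m}=o(m^{2/3}).$$
3. *Inequality (1.1) fails if $27/512$ is replaced by any constant smaller than $9/256$.*

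*Proof.* We use $\alpha\le e^{-z^2/2}$, and $z^2\sim2\log(1/\alpha)$ as $\alpha\to0$.

(1) We may assume that $m$ is large. If $\zeta\le m^{2/3}$, Theorem 3.4 gives $|R-\alpha|\le C\alpha\zeta^3/m^2\le C'/m^2$. At smaller levels, monotonicity in $\alpha$ shows that both $R$ and $\alpha$ are $O(\exp(-m^{2/3}/2))$. For the lower bound, fix $z$ such that $z^6/48\ge3C\zeta^2$, with $C$ from Theorem 3.4. Lemma 3.2 then gives $\sup_w\log(R/\alpha)\ge C\zeta^2/m^2$ for large $m$.

(2) Sufficiency follows directly from Theorem 3.4. Conversely, suppose that $\log(1/\alpha_m)\ge\varepsilon m^{2/3}$ along a subsequence. At $\alpha=\exp(-\varepsilon m^{2/3})$ we have $\mathcal E\to0$, and Lemma 3.2 gives $\sup_w\log(R/\alpha)\ge\varepsilon^3/6-o(1)$.

(3) Take $K=2$, $w=(3/4,1/4)$, $m_1=m$, $m_2=m^2$ and $z^2=\sqrt m$. By (3.3) and Theorem 3.4, $\log(R/\alpha)\sim9z^6/(256m^2)$. ∎

## 4. Very small levels

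Let $\overline R(m,\alpha)$ be the supremum of $R(\alpha,w)$ over all designs with $\min_im_i=m$ and all $w$. For $\ell>0$, define
$$h(t)=\log(1+t)-\frac t{1+t},\qquad J(\ell)=\inf_{0<u<1,\ t>0}\Big\{h(t)+\frac{e^{\ell u^2}-1}{u^2(1+ut)}\Big\}.$$
The function $h(t)/t^2=\int_0^1s(1+st)^{-2}ds$ is strictly decreasing. Taking $t=(e^{\ell u^2}-1)/u$ and using $h(t)<h(ut)/u^2$ shows that $J(\ell)<\ell$. Also, $J$ is continuous, because $(e^{\ell u^2}-1)/u^2$ extends to a positive continuous function of $(\ell,u)\in(0,\infty)\times[0,1]$.

**Theorem 4.1.**

1. *For all $m$ and $\alpha$, $\ \overline R(m,\alpha)\le\exp\{-\frac m2J(z^2/m)\}$.*
2. *If $m\to\infty$ and $z^2/m\to\ell\in(0,\infty)$, then $\overline R(m,\alpha)=\alpha^{J(\ell)/\ell+o(1)}$.*
3. *There is an absolute constant $c>0$ such that, whenever $z^2\ge m$,*
$$\Big(\frac{cm}{z^2}\Big)^{3m/4}\le\overline R(m,\alpha)\le\Big(\frac{2m}{z^2}\Big)^{3m/4}.$$

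*Proof.* (1) We use the Chernoff argument at a dominating point; compare Ney (1983). Write $wx=(w_ix_i)$. The function
$$\Phi(x)=\sum_im_i(x_i-1-\log x_i)+N(wx)$$
attains its minimum at some $x\in(0,\infty)^K$. With $a=\nabla N(wx)$, stationarity reads $1+a_iw_i/m_i=1/x_i$. Euler's identity then gives $\Phi(x)=-\sum_im_i\log x_i$. By $G(s)\le e^{-s/2}$ and (3.1),
$$R\le\mathbb Ee^{-a\cdot V/2}=\prod_ix_i^{m_i/2}=e^{-\Phi(x)/2}.$$

It remains to bound $\Phi(x)$ from below. Put
$$p=\frac{wx}{|wx|},\qquad u=\sqrt{m\,r(p)}\le1,\qquad t_i=\Big(\frac1{x_i}-1\Big)_+,\qquad t=\Big(\frac1m\sum_im_it_i^2\Big)^{1/2}.$$
Since $t_i\le t$ and $h(t)/t^2$ decreases,
$$\sum_im_i(x_i-1-\log x_i)\ge\sum_im_ih(t_i)\ge m\,h(t).$$
By the Cauchy–Schwarz inequality,
$$\frac1{|wx|}=\sum_i\frac{p_i}{x_i}\le1+\sum_ip_it_i\le1+ut.$$
Finally, Lemma 2.3(1) gives $q(r(p))\ge m(e^{z^2u^2/m}-1)/u^2$. Hence $\Phi(x)\ge mJ(z^2/m)$, the cases $u=1$ and $t=0$ following by continuity.

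(2) Fix $0<u<1$ and $t>0$. Take $K=2$, $m_1=m$ and $w_1=u(1+t)/(1+ut)$, and let $m_2\to\infty$. Then $N(V)$ converges in probability to
$$(V_1+w_2)\,q\Big(\frac{V_1^2}{m(V_1+w_2)^2}\Big).$$
This expression increases with $V_1$, and it equals $q(u^2/m)/(1+ut)$ at $V_1=w_1/(1+t)$. With $\ell'=z^2e^{1/(2m)}/m$, Lemma 2.3(1) therefore gives
$$\overline R(m,\alpha)\ge\mathbb P\Big[\chi^2_m\le\frac m{1+t}\Big]\;G\Big(\frac{m(e^{\ell'u^2}-1)}{u^2(1+ut)}\Big).\tag{4.1}$$
As $m\to\infty$, the first factor is $\exp\{-mh(t)/2+o(m)\}$ by Cramér's theorem. Moreover, $\log G(s)\sim-s/2$ as $s\to\infty$, and so $\log\alpha\sim-m\ell/2$. Optimizing over $u$ and $t$, and using (1), proves (2).

(3) Put $\ell=z^2/m$. We have
$$\frac{e^{\ell u^2}-1}{u^2}\ge\ell\Big(1+\frac{\ell u^2}2\Big)\ge\ell\max(1,u\sqrt\ell).$$
The expression defining $J$ is thus at least $h(t)+\ell^{3/2}/(\sqrt\ell+t)$. If $1+t\ge\sqrt\ell$, this is at least
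$$\log(1+t)-1+\frac{\ell^{3/2}}{2(1+t)}\ge\log\frac{\ell^{3/2}}2 .$$
Otherwise it is at least $\ell/2$, which also exceeds $\log(\ell^{3/2}/2)$. The upper bound now follows from (1).

For the lower bound, take $u=(2\ell)^{-1/2}$ and $t=\ell^{3/2}$ in (4.1). Since $\ell'\le2\ell$, the argument of $G$ is at most $5m$, and $G(5m)\ge e^{-Cm}$. Rescaling the chi-square density shows that the first factor is at least
$$(1+t)^{-m/2}\,\mathbb P[\chi_m^2\le m]\ge\tfrac12(2\ell^{3/2})^{-m/2}.\qquad∎$$

These lower bounds use one very large sample. The next result shows that the worst-case ratio $R/\alpha$ is unbounded for every fixed design as well.

**Theorem 4.2.** *Fix a design. As $\alpha\to0$, with constants depending on the design,*
$$\sup_wR(\alpha,w)\asymp\alpha^{m/M}\big(\log(1/\alpha)\big)^{-(K-1)/2}.$$

*Proof.* Put $L=\log(1/\alpha)$ and $p_i^*=m_i/M$. Then
$$r(p)=\frac1M+\sum_i\frac{(p_i-p_i^*)^2}{m_i}.\tag{4.2}$$
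Uniformly in $\rho\in[1/M,1/m]$, we have $H(s,\rho)\asymp(1+s)^{-1/(2\rho)}$, and hence $q(\rho)\asymp\alpha^{-2\rho}$. Let $\mathcal N=\{p\in\Delta:p_i\ge p_i^*/2\text{ for all }i\}$. Outside $\mathcal N$ we have $r\ge1/M+\varepsilon_0$ for some $\varepsilon_0>0$.

For the upper bound, choose $j$ with $w_j\ge1/K$. A rejection with $V/|V|\notin\mathcal N$ forces $Z^2>c\,\alpha^{-2(1/M+\varepsilon_0)}V_j$. This has probability $O(\alpha^{m/M+m\varepsilon_0})$, which is negligible.

Uniformly in $w$, the density of each $V_i$ at $v$ is at most $C/v$, and that of $V_j$ is at most $Cv^{m/2-1}$. So $(|V|,V/|V|)$ has density at most $C\kappa^{m/2-1}$ at $(\kappa,p)\in(0,\infty)\times\mathcal N$. The remaining rejection probability is at most
$$C\int_{\mathcal N}\int_0^\infty G\big(\kappa q(r(p))\big)\kappa^{m/2-1}\,d\kappa\,dp\le C'\int_{\mathcal N}\alpha^{m\,r(p)}\,dp .$$
By (4.2), this is $O(\alpha^{m/M}L^{-(K-1)/2})$.

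For the lower bound, suppose that $m_1=m$. Put $\varepsilon=\alpha^{2/M}$ and $w_i=\varepsilon$ for $i\ge2$. On the set where $\varepsilon\le\kappa\le2\varepsilon$ and $\|p-p^*\|\le L^{-1/2}$, the joint density has order $\varepsilon^{m/2-1}$, and $\kappa q(r(p))$ is bounded. This set contributes at least $c\,\varepsilon^{m/2}L^{-(K-1)/2}$ to $R$. ∎

## 5. Examples

### 5.1. Linear combinations of normal means

The first bound in Theorem 3.3, with $\delta^*\le27/(256m^2)$, gives the following upper bounds on the size. They hold for all variances and for any number of samples, each of size at least $m+1$.

| Nominal level | $m=5$ | $m=10$ | $m=20$ | $m=50$ |
|---|---|---|---|---|
| $0.05$ | $0.0678$ | $0.0535$ | $0.0509$ | $0.0502$ |
| $0.01$ | $0.0339$ | $0.0131$ | $0.0107$ | $0.0101$ |

Over the same class of designs, comparison with $t_m$ gives only $\mathbb P[|t_m|>z]$. This is about $0.064$ for $m=20$ and $\alpha=0.05$.

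The bound also yields tests with a guaranteed level. For instance, if $m\ge10$, Welch's test at nominal level $0.046$ has size below $0.05$.

At very small levels, balance does not protect the test. For two samples of the same fixed size, Theorem 4.2 gives a worst-case size of order $\sqrt{\alpha/\log(1/\alpha)}$ as $\alpha\to0$.

### 5.2. A known variance component

A known component corresponds to $m_i=\infty$, and (1.1) extends to this case by taking limits. Such components occur in uncertainty budgets (JCGM, 2008). The case $(m_1,m_2)=(m,\infty)$ is also the normal idealization of the rule of Rubin and Schenker (1986) for $m+1$ imputations.

Take $m=4$, $w=(0.95,0.05)$ and $\alpha=5\times10^{-8}$, so that $z^2<29.72$. If $V_1\le0.025$, the estimated degrees of freedom are at least $36$, and Lemma 2.3(1) gives $N(V)<3.54$. Hence
$$R\ge\mathbb P[\chi^2_4\le0.1052]\;G(3.54)>7.5\times10^{-5},$$
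which is $1500$ times the nominal level.

## 6. Outlook

The best constant in (1.1) lies between $9/256$ and $27/512$, and we have not determined it. One component with $m$ degrees of freedom, together with one known component, is least favourable for the leading term in Theorem 3.4 and for the exponent in Theorem 4.1. We do not know whether it is exactly least favourable at a given $m$ and level.

Our arguments require a normal numerator and independent chi-square components with positive coefficients. Differences of mean squares, and Satterthwaite degrees of freedom in unbalanced mixed models, would need a substitute for the convexity of $N$.

## Appendix A. Proofs from Section 2

We use the identity
$$1-(1-x)g=x\,\frac{dg}{dy}=\sum_{n\ge0}\frac{x^{n+1}}{(n+1)(n+2)}.\tag{A.1}$$

*Proof of Lemma 2.1.* Define
$$f_n=\frac1{n+\frac12+\theta}\sum_{j>n}\frac1{2j(j+1)}\prod_{i=n+1}^{j-1}\frac{i+\frac12}{i+\frac12+\theta}.$$
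These numbers are positive and decrease in $\theta$. The logarithmic derivative in $\theta$ of the $j$th term is $O(\log(j+1))$, so both $f_n$ and $F$ may be differentiated termwise. The term $j=1$ gives the stated lower bound on $f_0$. From the definition,
$$(n+\tfrac12+\theta)f_n=(n+\tfrac32)f_{n+1}+\frac1{2(n+1)(n+2)}.\tag{A.2}$$

Let $u_n=\rho/((n+1)(n+2))$. Since $(n+\frac12)u_n\ge(n+\frac32)u_{n+1}$, the sequence $(u_n)$ satisfies (A.2) with $\ge$ in place of equality. Iterating this inequality shows that $u_n$ dominates every partial sum of the series for $f_n$. Thus $f_n\le u_n$. Then (A.2) gives
$$(n+\tfrac32)f_{n+1}=(n+\tfrac12)f_n+\theta(f_n-u_n)\le(n+\tfrac12)f_n,$$
so $f_{n+1}\le f_n$.

We have $\phi_\theta'/\phi_\theta=-\theta-(1-x)/(2x)$ and $dx/dy=1-x$. Therefore
$$\frac{\big((y+xF)\phi_\theta\big)'}{\phi_\theta}=-\theta y+1-\frac{(1-x)g}2+(1-x)\sum_{n\ge0}(n+\tfrac12)f_nx^n-\theta xF .$$
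By (A.1) and (A.2), the right-hand side equals $-\theta y+(1+f_0)/2$. The function $(y+xF)\phi_\theta$ vanishes at $0$ and at $\infty$. Integration over $(0,\infty)$ gives $\theta\mu=(1+f_0)/2$, and integration over $(y,\infty)$ then gives $y+xF=\theta\tau(y)$. ∎

*Proof of Proposition 2.2.* The function $q$ is continuous at $0$, and it is smooth on $(0,\infty)$ by the implicit function theorem. Put $\sigma=g+F$. Along the quantile curve, $\rho q'/q=\sigma-1>0$ and $\rho\,dy/d\rho=x\sigma$. Differentiating once more and using (A.1), we obtain
$$
\begin{aligned}
\frac{\rho^2q''}{q}&=-\theta\,\partial_\theta F+\sigma\{1-(1-x)g\}+x(1-x)\sigma\,\partial_xF+(\sigma-1)(\sigma-2)\\
&=\frac{y^2-2y+2x}{x}+x(1-x)\sigma\,\partial_xF+F^2+\{(1+x)g-1\}F-\partial_\theta(\theta F).
\end{aligned}
$$
The first two terms in the last line are nonnegative, because $x\ge y-y^2/2$ and $f_n\ge0$. Also, $(1+x)g-1\ge x$. By the two monotonicity properties in Lemma 2.1,
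$$\partial_\theta(\theta F)\le(\theta f_0)'+\sum_{n\ge1}f_nx^n\le(\theta f_0)'+xF.$$
Hence $\rho^2q''/q\ge f_0^2-(\theta f_0)'$.

Let $W(\theta)=\Gamma(\theta+1)^2/\Gamma(\theta+\frac12)^2$. The normalizing constant of $\phi_\theta$ is the Beta function $B(\theta,\frac12)$. So $\mu=\psi(\theta+\frac12)-\psi(\theta)$, where $\psi$ is the digamma function. It follows that
$$\frac{\theta W'}{W}=2-2\theta\mu=1-f_0,\qquad \frac{\theta^2W''}{W}=f_0^2-(\theta f_0)'.$$
Gauss's summation formula, with $(a)_n$ the rising factorial, gives
$$W(\theta)=\theta\;{}_2F_1(-\tfrac12,-\tfrac12;\theta;1)=\theta+\sum_{n\ge1}\frac{\big((-\frac12)_n\big)^2}{n!\,(\theta+1)_{n-1}}.$$
Each term is convex in $\theta$. Thus $W''\ge0$, and so $q''\ge0$. ∎

*Proof of Lemma 2.3.* Put $k=(1-x)g=g-y$ and $b=2(1-k)/y$. Since $k=y/(e^y-1)$ satisfies $1-y/2\le k<1$, we have $0<b\le1$. By (A.1) and Lemma 2.1,
$$\frac1{2(1+\rho)}\le\frac F\rho\le\frac{dg}{dy}=\frac{gb}2.\tag{A.3}$$

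(1) Along the quantile curve, (2.2) gives $d\log\xi/d\rho=F/(\rho g)$. By (A.3), this lies in $[0,\frac12]$. Since $\xi\to z^2$ as $\rho\to0$, the claim follows.

(2) The function $-\phi_\theta'/\phi_\theta=\theta+(1-x)/(2x)$ decreases in $y$. It therefore bounds the hazard rate $\phi_\theta(y)/\mathbb P[Y>y]$ from above. As $s\,\partial_sy=x$, we get
$$D\le\theta x+\frac{1-x}2=\frac{1+s}{2(1+\rho s)}=\frac{\xi+k}{2g}.$$
This proves the first bound.

Next, $gk=\big(\tfrac{y/2}{\sinh(y/2)}\big)^2\le1$. Thus
$$y=g-k\ge g-\frac1g\ge\frac{2(g-1)}{\sqrt g}.$$
Together with (A.3), this gives
$$\gamma=\xi\,\frac{g-1}y+\frac F\rho\le\frac{\sqrt g}2\,\big(\xi+b\sqrt g\big).\tag{A.4}$$
Moreover,
$$2b\sqrt g\le b(1+g)=b(1+k)+2(1-k)\le3-k.$$
The arithmetic–geometric mean inequality now yields
$$8D\gamma^2\le(\xi+k)(\xi+b\sqrt g)^2\le\Big(\xi+\frac{k+2b\sqrt g}3\Big)^3\le(1+\xi)^3 .$$

(3) By (1), $\xi=z^2(1+O(1/m))$ and $y=\rho\xi=O(\zeta/m)$. Hence $q=\xi(e^y-1)/y=z^2(1+O(\zeta/m))$. Both $(g-1)/y$ and $dg/dy$ equal $\frac12+O(y)$. The equality in (A.4) and the bounds (A.3) then give $\gamma=\frac12\zeta(1+O(\zeta/m))$. Since $q'=q\gamma$, the proof is complete. ∎

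## References

- Askitis, D. (2021). Logarithmic concavity of the inverse incomplete beta function with respect to the first parameter. *Math. Scand.* 127, 111–130.
- Aspin, A. A. (1948). An examination and further development of a formula arising in the problem of comparing two mean values. *Biometrika* 35, 88–96.
- Bailly, G., Rapin, F., Swan, Y. and von Sachs, R. (2026). Explicit Gamma–Stein bounds for Satterthwaite's approximation. arXiv:2609.17880.
- Banerjee, S. (1961). On confidence interval for two-means problem based on separate estimates of variances and tabulated values of $t$-table. *Sankhyā A* 23, 359–378.
- Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *Proc. IEEE MILCOM*, 571–575.
- Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? *J. Amer. Statist. Assoc.* 102, 1282–1288.
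- Hsu, P. L. (1938). Contribution to the theory of "Student's" $t$-test as applied to the problem of two samples. *Statist. Res. Mem.* 2, 1–24.
- JCGM (2008). *Evaluation of measurement data: Guide to the expression of uncertainty in measurement.* JCGM 100:2008.
- Mickey, M. R. and Brown, M. B. (1966). Bounds on the distribution functions of the Behrens–Fisher statistic. *Ann. Math. Statist.* 37, 639–642.
- Nagananda, K. G. and Kim, J. S. (2025). A unified approach to the Behrens–Fisher problem. arXiv:2511.03951.
- Ney, P. (1983). Dominating points and the asymptotics of large deviations for random walk on $\mathbb R^d$. *Ann. Probab.* 11, 158–167.
- Pfanzagl, J. (1974). On the Behrens–Fisher problem. *Biometrika* 61, 39–47.
- Rubin, D. B. and Schenker, N. (1986). Multiple imputation for interval estimation from simple random samples with ignorable nonresponse. *J. Amer. Statist. Assoc.* 81, 366–374.
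- Satterthwaite, F. E. (1941). Synthesis of variance. *Psychometrika* 6, 309–316.
- Satterthwaite, F. E. (1946). An approximate distribution of estimates of variance components. *Biometrics Bull.* 2, 110–114.
- Scheffé, H. (1970). Practical solutions of the Behrens–Fisher problem. *J. Amer. Statist. Assoc.* 65, 1501–1508.
- Taraldsen, G. (2026). Validity of the Behrens–Fisher solution. arXiv:2611.06987.
- Wallace, D. L. (1959). Bounds on normal approximations to Student's and the chi-square distributions. *Ann. Math. Statist.* 30, 1121–1130.
- Wang, X. and Liu, C. (2026). Revisiting the Behrens–Fisher problem: validity-first optimality. arXiv:2606.07847.
- Wang, Y. Y. (1971). Probabilities of the type I errors of the Welch tests for the Behrens–Fisher problem. *J. Amer. Statist. Assoc.* 66, 605–608.
- Watson, G. N. (1959). A note on Gamma functions. *Edinburgh Math. Notes* 42, 7–9.
- Welch, B. L. (1938). The significance of the difference between two means when the population variances are unequal. *Biometrika* 29, 350–362.
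- Welch, B. L. (1947). The generalization of "Student's" problem when several different population variances are involved. *Biometrika* 34, 28–35.
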